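# Sharp Bounds for Federated Averaging with Server Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Averaging (FedAvg, or Local SGD) is usually deployed with a *server optimizer*, which treats the averaged client update as a gradient and applies a learning rate, momentum or adaptive scaling. The worst-case rate of plain FedAvg on smooth convex losses is known. It has been open whether a server optimizer can make local steps and parallelism pay off together, even for a constant server learning rate. We show that it cannot. With $M$ clients, $R$ rounds and $K$ constant-size local steps, the best rate attainable by a server of bounded gain is, up to logarithmic factors,

$$\frac{HD^2}{KR^2}+\frac{\sigma D}{\sqrt{MKR}}+\min\Big\{\frac{HD^2}{R^2},\frac{\sigma D}{\sqrt{KR}}\Big\}.$$

The lower bound allows adaptive, nonlinear and randomized servers, and it needs only additive noise. With infinitely many clients it holds for every deterministic server of finite precision. We also prove a version under interpolation, and we answer the question of Glasgow, Yuan and Ma on server learning rates with a bound that loses no logarithms. The main proof shows that the iterate bias of SGD can have an antisymmetric part, which hides the directions that the server needs to discover.

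## 1 Introduction

In homogeneous federated optimization, $M$ clients minimize $F(\mathbf x)=\mathbb E_{\xi\sim\mathcal D}f(\mathbf x;\xi)$ using independent samples and only $R$ rounds of communication. In FedAvg (McMahan et al., 2017), each client takes $K$ SGD steps per round, and the average of the results starts the next round.

Practical systems let the server choose the next starting point with an optimizer of its own. Examples are a server learning rate, server momentum (Hsu et al., 2019), adaptive methods (Reddi et al., 2021), and the outer Nesterov momentum of DiLoCo (Douillard et al., 2023). Following Reddi et al., we call this family FedOpt.

> **Algorithm 1: FedOpt** with client step size $\eta$, initialized at the origin.
>
> For $r=1,\dots,R$:
> 1. The server computes $\mathbf y^{(r)}$ from $\mathbf x^{(1)},\dots,\mathbf x^{(r-1)}$ and broadcasts it.
> 2. Each client starts at $\mathbf y^{(r)}$ and takes $K$ steps $\mathbf x\leftarrow\mathbf x-\eta\nabla f(\mathbf x;\xi)$, with a fresh $\xi\sim\mathcal D$ each time.
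> 3. The server receives the average $\mathbf x^{(r)}$ of the final client iterates.
>
> The server outputs $\hat{\mathbf x}$, computed from $\mathbf x^{(1)},\dots,\mathbf x^{(R)}$.

Glasgow, Yuan and Ma (2022) proved the sharp lower bound for plain FedAvg. It shows that FedAvg never beats the better of two baselines: minibatch SGD, which takes no local steps, and SGD on a single client, which uses no parallelism. They noted that their bound does not cover a server learning rate, and they left open whether this extra parameter helps. More generally:

*Can a server optimizer obtain the benefits of local steps and of parallelism at the same time?*

Our main result (Theorem 3.1) is a negative answer for every server whose gain is at most $M/16$. The gain measures how much the server may amplify the averages it receives, and it is a small constant for standard optimizers. Server momentum matches the bound up to logarithmic factors (Theorem 4.1). Theorem 3.2 removes the gain condition in the limit of infinitely many clients, and Theorem 3.3 treats interpolating losses. Theorem 3.4 settles the case of a server learning rate.

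**Table 1: Worst-case rates for smooth convex sample losses.** Here $H$ is the smoothness, $\sigma^2$ the variance and $D$ the initial distance. The statistical term $\sigma D/\sqrt{MKR}$ is omitted from each row. The last row holds up to logarithmic factors.

| Server | Rate | Lower bound |
|---|---|---|
| Plain averaging | $\frac{HD^2}{KR}+\min\big\{\frac{H^{1/3}\sigma^{2/3}D^{4/3}}{K^{1/3}R^{2/3}},\frac{\sigma D}{\sqrt{KR}}\big\}$ | Glasgow et al. (2022) |
| Server learning rate | $\frac{HD^2}{KR}+\min\big\{\frac{HD^2}{R},\frac{\sigma D}{\sqrt{KR}}\big\}$ | **Theorem 3.4** |
| Best server optimizer | $\frac{HD^2}{KR^2}+\min\big\{\frac{HD^2}{R^2},\frac{\sigma D}{\sqrt{KR}}\big\}$ | **Theorems 3.1 and 3.2** |

The earlier lower bound uses the *size* of the iterate bias, which is the gap between the mean SGD iterate and the noiseless one. Against momentum, size alone gives a bound that is too weak by a factor $\sqrt R$. We use the *direction* of the bias. On our instance, gradient noise keeps the currently active piece of a maximum above the pieces that come after it. As a result:

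*However many clients there are, a round of local SGD can reveal only logarithmically many new directions.*

### 1.1 Related Work

**FedAvg and server optimizers.** Upper bounds for convex FedAvg are due to Stich (2019), Khaled et al. (2020) and Woodworth et al. (2020). Khaled et al. (2025) give upper bounds with outer learning rates and momentum. For heterogeneous clients, Patel et al. (2024) prove a lower bound that allows a server learning rate, and Patel et al. (2026) study second-order heterogeneity. Our clients are homogeneous.

**Lower bounds for all algorithms.** Woodworth et al. (2021) proved the term $\min\{HD^2/(R^2\log^2M),\ \sigma D/\sqrt{KR}\}$ for every algorithm, given a general bounded-variance oracle. Their oracle does not return gradients of smooth convex sample losses, and they asked whether the bound persists for such losses. We show that it persists for FedOpt.

Under interpolation, Novoselov et al. (2026) show that local SGD with an accelerated server attains $HD^2/(KR^2)+HD^2/(MKR)$ when $F$ is quadratic. For general convex $F$ they attain this rate, up to logarithms, by reusing samples, and they ask whether fresh samples suffice. Theorem 3.3 shows that FedOpt with bounded gain does not attain it. We do not settle either question for arbitrary client algorithms.

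**Sources of the techniques.** The maximum of shifted coordinates and the resisting oracle go back to Nemirovski (1994). Charles and Rush (2022) showed that deterministic local updates need not form a gradient field. Rotational effects of anisotropic noise are known for SGD (Chaudhari and Soatto, 2018) and for Brownian heat engines (Filliger and Reimann, 2007), and the latter suggested our construction. We encode an ordering by the standard dyadic decomposition, as in Dwork et al. (2010). Devolder et al. (2014) showed that acceleration accumulates adversarial oracle errors. In our instance the errors come from SGD itself.

### 1.2 Organization and Notation

Section 2 gives the setup and the intuition. Section 3 states the lower bounds and Section 4 the upper bounds. The appendices contain all proofs.

Norms are Euclidean, and $c,C$ and the constants in $O(\cdot)$ are absolute. We write $F^\star=\min F$ and $t_+=\max\{t,0\}$.

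## 2 Setup and Technical Overview: Intuition From the Direction of the Iterate Bias

### 2.1 Losses and Servers

Throughout, $F$ has a minimizer $\mathbf x^\star$ with $\|\mathbf x^\star\|\le D$, and the dimension is unrestricted.

**Assumption 1.** Each $f(\cdot;\xi)$ is convex with $H$-Lipschitz gradient, and $\mathbb E\|\nabla f(\mathbf x;\xi)-\nabla F(\mathbf x)\|^2\le\sigma^2$ for all $\mathbf x$.

The noise is *additive* if $\nabla f(\mathbf x;\xi)-\nabla F(\mathbf x)$ does not depend on $\mathbf x$.

**Assumption 2 (Interpolation).** Each $f(\cdot;\xi)$ is convex with $H$-Lipschitz gradient and is minimized at $\mathbf x^\star$.

**Definition 2.1.** A possibly randomized server is *zero-respecting* if its broadcasts and its output vanish in every coordinate where all averages received so far vanish. It has *gain at most $G$* if also, for every round $r$ and coordinate $i$,

$$|y^{(r)}_i|\le G\sum_{r'<r}|x^{(r')}_i|.$$

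Within these limits the server may use any rule. The gain is at most $2$ for server learning rates in $[0,2]$, even if they are adaptive and coordinatewise. The same holds for heavy-ball or Nesterov momentum with unit server learning rate. A gain of order $M$ would give one client's contribution to the average its full, unaveraged weight.

**Definition 2.2 (Population model).** With precision $\nu>0$, the reply $\mathbf x^{(r)}$ is any vector within distance $\nu$ of the expected final iterate of a client started at $\mathbf y^{(r)}$.

This models infinitely many clients.

### 2.2 Why the Size of the Bias Is Not Enough

Without noise, server momentum gives error $D^2/(\eta KR^2)$. Once $\eta HK\ge1$, the iterate bias creates an error floor of order $\eta\sigma^2$. Balancing these terms suggests the rate $\sigma D/(\sqrt K R)$ for many clients, which would beat both baselines.

This rate is plausible if the mean client update is a gradient step on a convex function close to $F$. To rule it out, we make the bias far from a gradient field.

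### 2.3 Revealing the Antisymmetric Bias via a Continuous Perspective

This subsection is heuristic and is not used in the proofs. Consider

$$\max_{j\le N}\{(2N-j)\gamma-gx_j+E_j\}.$$

Minimizing it requires moving all $N$ coordinates. If $E_j=0$, a client lowers the top piece, exposes the next one, and so discovers many coordinates per round. We want terms $E_j$ through which work on one piece also lowers all later pieces.

Take two groups of pieces, which enter the gradient with weights $P_1$ and $P_2$. A noise kick sets an auxiliary coordinate $u$ to $1$, and it then decays as $u=e^{-t}$. Let $\psi_1,\psi_2$ be bump functions on $(0,1)$, and give group $\alpha$ the term $a\,\psi_\alpha'(-\ln|u|)\,z$, where $z$ is a second auxiliary coordinate and $a$ is small. Gradient flow gives

$$z(t)\approx-a\big(P_1\psi_1(t)+P_2\psi_2(t)\big).$$

Kicks arrive at a constant rate on fresh coordinates. Their total contribution to group $\alpha$ is therefore proportional to

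$$a\int\psi_\alpha'z\,dt=-a^2\sum_\beta P_\beta\int\psi_\alpha'\psi_\beta\,dt.$$

By integration by parts, the matrix $\int\psi'_\alpha\psi_\beta$ is antisymmetric. With the right sign, weight on group 1 lowers group 2, while weight on group 2 raises group 1. We install this interaction between the two halves of every dyadic interval of $\{1,\dots,N\}$.

The server cannot interfere. Averaging divides each kick by $M$, which moves it out of the range where the interaction acts.

## 3 Lower Bound Results

Fix $H,D,\sigma>0$ and $G\ge1$. Let $L=\max\{L_0,\lceil2\log_2(2GKR)\rceil\}$, where $L_0$ is a large absolute integer constant. In each theorem the instance may depend on the step sizes.

**Theorem 3.1 (Server optimizers).** Let $\eta\le1/H$ and $M\ge16G$. Consider any zero-respecting server, and if $\eta HK>1$ assume that its gain is at most $G$. There is an instance satisfying Assumption 1, with additive noise, on which

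$$\mathbb EF(\hat{\mathbf x})-F^\star\ge c\left(\frac{HD^2}{KR^2}+\min\Big\{\frac{\sigma D}{\sqrt{MKR}},HD^2\Big\}+\frac1{L^{24}}\min\Big\{\frac{HD^2}{R^2},\frac{\sigma D}{\sqrt{KR}}\Big\}\right).$$

If $M<16G$, the same holds with $c/\sqrt G$ in place of $c$.

**Theorem 3.2 (Arbitrary servers, infinitely many clients).** Let $\eta\le1/H$ and $\nu>0$, and take $G=1$ in the definition of $L$. There is a dimension $d$ with the following property. For every deterministic server on $\mathbb R^d$, there are an instance satisfying Assumption 1 with additive noise, and replies of precision $\nu$, for which

$$F(\hat{\mathbf x})-F^\star\ge c\left(\frac{HD^2}{KR^2}+\frac1{L^{24}}\min\Big\{\frac{HD^2}{R^2},\frac{\sigma D}{\sqrt{KR}}\Big\}\right).$$

**Theorem 3.3 (Interpolation).** Let $\eta$ and the server be as in Theorem 3.1, with $M\ge16G$. There is an instance satisfying Assumption 2 on which

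$$\mathbb EF(\hat{\mathbf x})-F^\star\ge\frac c{L^{24}}\min\Big\{\frac{HD^2}{R^2},\frac{HD^2}{KR}\Big\}.$$

**Theorem 3.4 (Server learning rate).** Let $K\ge2$ and let $\eta,\eta_s>0$ be arbitrary. Set $\mathbf y^{(1)}=0$ and $\mathbf y^{(r+1)}=\mathbf y^{(r)}+\eta_s(\mathbf x^{(r)}-\mathbf y^{(r)})$. There is a one-dimensional instance satisfying Assumption 1 on which

$$\mathbb EF(\mathbf y^{(R+1)})-F^\star\ge c\left(\frac{HD^2}{KR}+\min\Big\{\frac{\sigma D}{\sqrt{MKR}},HD^2\Big\}+\min\Big\{\frac{HD^2}{R},\frac{\sigma D}{\sqrt{KR}}\Big\}\right).$$

### 3.1 Interpretation of the Theorems

The first two terms of Theorem 3.1 are the noiseless optimization error and the statistical error. The third term is the main contribution. Suppose the target error $\varepsilon$ lies below the single-client level $\sigma D/\sqrt{KR}$ by more than the logarithmic factor. Then FedOpt needs about $\sqrt{HD^2/\varepsilon}$ rounds, and accelerated minibatch SGD already achieves this. We have not optimized the power of $L$.

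The bound in Theorem 3.4 is the better of the known rates for FedAvg and minibatch SGD (Woodworth et al., 2020). So no choice of the two learning rates improves on these special cases. As in Glasgow et al. (2022), this lower bound concerns the last iterate, whereas the cited upper bounds use averaged iterates.

### 3.2 Constructing the Lower Bound from the Antisymmetric Bias

The hard case is $\eta HK\ge L^4$. Let $N$ be the power of two with $RL<N\le2RL$, and take

$$g^2=\frac1{32L^{11}K},\qquad \gamma\ge\frac{L^{11}}{\eta HK}.\tag{1}$$

Appendix A defines a function $\Phi(v)$ of $v=(x,u,z,\chi)$, where $x\in\mathbb R^N$. The other variables form $n\ge K$ *slots* $(u_i,z_i,\chi_i)$. After rescaling, a client runs

$$v_{k+1}=v_k-\nabla\Phi(v_k)+\xi_k.\tag{2}$$

The *kick* $\xi_k$ adds one uniform random sign to both $u_i$ and $\chi_i$, in a uniformly random slot $i$.

**Lemma 3.5.** $\Phi$ is convex and $(\eta H/8)$-smooth. Its minimum is $0$, attained at a point of norm $2N^{3/2}\gamma/g$ whose slots are zero. If $x_N=0$, then $\Phi(v)\ge N\gamma/2$.

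Call $K$ steps of (2) a *clean run* if initially all $|u_i|,|\chi_i|\le1/8$, and the kicks hit distinct slots that are initially zero.

**Lemma 3.6 (One round).** Suppose a clean run starts with $x_j=0$ for all $j>J$.

(a) Throughout the run, $x_j=0$ for all $j>J+L$.

(b) At the end, kicked slots have $|u_i|,|\chi_i|\le1$, and all other slots have $|u_i|,|\chi_i|\le e^{-L}/8$. A zero slot that is not kicked stays zero.

Part (b) and the gain condition keep the next round clean. Part (a) then gives $x_N=0$ after $R$ rounds.

## 4 Upper Bounds with Server Momentum

**Theorem 4.1.** Let Assumption 1 hold.

(a) Let $\eta\le1/H$ and $\mathbf x^{(0)}=\mathbf x^{(-1)}=0$. The server $\mathbf y^{(r)}=\mathbf x^{(r-1)}+\frac{r-2}{r+1}(\mathbf x^{(r-1)}-\mathbf x^{(r-2)})$ has gain at most $2$ and satisfies

$$\mathbb EF(\mathbf x^{(R)})-F^\star\le\frac{2D^2}{\eta KR^2}+R\eta\sigma^2\ln(eK).$$

For a suitable $\eta$, this is at most $\frac{2HD^2}{KR^2}+3\sigma D\sqrt{\frac{\ln(eK)}{KR}}$.

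(b) For sufficiently small $\eta\le1/(HK)$, a linear server attains error $O\big(\frac{HD^2}{R^2}+\frac{\sigma D}{\sqrt{MKR}}\big)$.

Returning the origin costs at most $HD^2/2$. The best of these three options matches Theorem 3.1 with $G=2$, up to logarithmic factors, for all $M,K,R,H,D,\sigma$. The upper bounds use standard tools, and we include them to establish sharpness.

## 5 Conclusion

We determined the worst-case rate of FedAvg with a server optimizer, up to logarithmic factors. No server in the classes considered beats the better of accelerated minibatch SGD and accelerated single-client SGD by more than these factors. The obstruction is an antisymmetric part of the iterate bias, which survives averaging over any number of clients.

Our results assume a constant client step size. Varying step sizes, other client optimizers, and servers of unbounded gain with finitely many clients are not covered.

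## Appendix A. The Hard Objective and Proof of Lemma 3.5

In Appendices A and B, $\eta H\le1$ and $\eta HK\ge L^4$. The constants $C$ do not depend on $L_0$, and we take $L_0$ large enough that $\sqrt L$ exceeds each of them. Set

$$h=\frac{\eta H}{L^3},\qquad\mu=L^{-3},\qquad\lambda=\frac LK,\qquad Z=L^5,\qquad\rho=\frac1{Z^2K}.$$

Then $\lambda\le h\le L^{-3}$, and (1) reads $g^2=\rho/(32L)$ and $\gamma\ge L^{18}\rho/h$.

### A.1 Definition

**The tree.** The dyadic intervals of $\{1,\dots,N\}$ form a binary tree of height at most $L$. An internal node $B$ has left child $B_1$, right child $B_2$ and height $\ell_B=\log_2|B|$. Let $\Delta=\{p\in\mathbb R^N_{\ge0}:\sum_jp_j\le1\}$. For $p\in\Delta$, put $P_A=\sum_{j\in A}p_j$, and let $P$ be the vector of these sums over the non-root nodes $A$. Then $\|P\|^2\le L$.

**Cutoffs.** Fix the following smooth functions.

- $\Theta:\mathbb R\to[0,1]$ is even, equals $0$ for $|t|\le1/8$, and equals $1$ for $|t|\ge1/4$.
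- $\phi:\mathbb R\to[0,1]$ equals $1$ on $[-4,4]$ and $0$ outside $[-8,8]$.
- $\psi_1,\psi_2$ are compactly supported in $(0,1)$, with $\int\psi_2'\psi_1=1$.

Put $b_\alpha(t)=\psi_\alpha'(-\ln|t|)$ and $b_\alpha(0)=0$. This function is smooth and vanishes unless $1/e<|t|<1$.

**The objective.** Slot $i$ consists of a *driver* $u_i\in\mathbb R$, a *clock* $\chi_i\in\mathbb R$, and a *memory* vector $z_i$ indexed by the internal nodes. Define

$$m_u=h\sum_i\Theta(u_i),\qquad m_\chi=\sum_i\Theta(\chi_i),\qquad a^2=\rho\Big(\frac1h+\frac{Km_\chi}{K+m_\chi}\Big),\qquad\tau=\frac{a^2}{4L},$$

with $a>0$. Note that $\rho/h\le a^2\le2/Z^2$. The clocks raise the amplitude $a$ slowly during a round. Next define

$$\tilde z_i=a\,z_i\,\phi\Big(\frac{\|z_i\|}{Za}\Big),\qquad e_{B_\alpha}=\sqrt{\ell_B}\;h\,\phi(m_u)\sum_ib_\alpha(u_i)\,\tilde z_{i,B}\quad(\alpha=1,2).$$

For a non-root node $A$ let $s_A=e_A$, and add $(2N-j)\gamma-gx_j$ to this when $A$ is the leaf $\{j\}$. Finally,

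$$\Phi=\frac h2\|u\|^2+\frac{\mu h}2\|z\|^2+\frac\lambda2\|\chi\|^2+\mathcal M,\qquad\mathcal M=\max_{p\in\Delta}\Big\{\langle P,s\rangle-\frac\tau2\|P\|^2\Big\}.$$

From now on, $p$ and $P$ denote the unique maximizer. The function $\Phi$ is invariant under permutations of the slots, and it is even in each $u_i$ and each $\chi_i$.

### A.2 Derivative Bounds

Dots denote derivatives along a path. We use the fact that a nonnegative function $q$ on $\mathbb R$ satisfies $\dot q^2\le2q\sup|\ddot q|$. In particular, $\Theta'^2\le C\Theta$.

**Lemma A.1.** Regard $e$ as a function of $(u,z,a)$, with $0<a\le\sqrt2/Z$. Let $u,z$ move affinely, and suppose $|\dot a|\le W$ and $a|\ddot a|\le W^2$. Put $Y^2=h\|\dot u\|^2+h\|\dot z\|^2+Z^2W^2$. Then

$$\|e\|\le L^6a^2,\qquad\|\dot e\|\le C\sqrt L\,aY,\qquad\|\ddot e\|\le C\sqrt L\,Y^2/Z.$$

*Proof.* Write $\tilde z_i=Z^{-1}\Pi(Za,z_i)$, where $\Pi(t,z)=t^2\pi(z/t)$ and $\pi(z)=z\phi(\|z\|)$. The map $\pi$ is supported in a ball of radius $8$, and its first two derivatives have dimension-free bounds. So $\|\Pi\|\le Ct^2$, $\|D\Pi\|\le Ct$ and $\|D^2\Pi\|\le C$. This gives

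$$\|\tilde z_i\|\le CZa^2,\qquad\|\dot{\tilde z}_i\|\le Ca(\|\dot z_i\|+ZW),\qquad\|\ddot{\tilde z}_i\|\le\frac CZ(\|\dot z_i\|^2+Z^2W^2).\tag{3}$$

If $m_u>8$, then $e$ vanishes locally. Otherwise put $U=\sqrt h\|\dot u\|$. By Cauchy–Schwarz, $|\dot m_u|\le CU$, and also $|\ddot m_u|\le CU^2$. Hence $\phi(m_u)b_\alpha(u_i)$ and its first two derivatives are bounded by

$$C,\qquad C(|\dot u_i|+U),\qquad C(\dot u_i^2+U^2).$$

They vanish unless $|u_i|\ge1/e$, which holds for at most $8/h$ slots. Apply the product rule and Cauchy–Schwarz to the sum over these slots, using $\ell_B\le L$ and $Za\le\sqrt2$. This gives $\|e\|\le C\sqrt LZa^2$ and the two derivative bounds. ∎

The maximizer $P$ is the projection of $s/\tau$ onto a fixed convex set, so it is locally Lipschitz. Adding the optimality conditions at two nearby points gives, almost everywhere along a path,

$$\tau\|\dot P\|^2\le\langle\dot P,\dot s-\dot\tau P\rangle,\qquad\text{hence}\qquad\|\dot P\|\le\|\dot s-\dot\tau P\|/\tau.\tag{4}$$

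By Danskin's theorem, $\dot{\mathcal M}=\langle P,\dot s\rangle-\dot\tau\|P\|^2/2$. Therefore, almost everywhere,

$$\ddot{\mathcal M}=\langle P,\ddot s\rangle-\frac{\ddot\tau}2\|P\|^2+\langle\dot P,\dot s-\dot\tau P\rangle.\tag{5}$$

### A.3 Proof of Lemma 3.5

Move $v$ along a line, and put $\mathcal Q=h\|\dot u\|^2+\mu h\|\dot z\|^2+\lambda\|\dot\chi\|^2$.

We have $\dot m_\chi^2\le Cm_\chi\|\dot\chi\|^2$ and $|\ddot m_\chi|\le C\|\dot\chi\|^2$. The first two derivatives of $m\mapsto Km/(K+m)$ are bounded in magnitude by $1$ and $2/(K+m)$. So the second derivative of $a^2$ is at most $C\rho\|\dot\chi\|^2$ in magnitude. Since $a^2\ge0$, Lemma A.1 applies with $W=C\sqrt\rho\|\dot\chi\|$. Then $Z^2W^2\le\lambda\|\dot\chi\|^2$, which gives

$$Y^2\le L^3\mathcal Q,\qquad Y^2\le h\|\dot v\|^2.$$

The first two terms of (5) have total magnitude at most $CLY^2/Z\le\mathcal Q/2$. By (4), the last term is nonnegative and at most

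$$\frac{4L}{a^2}\big(C\sqrt L\,aY+g\|\dot x\|\big)^2\le CL^2h\|\dot v\|^2,$$

where we used $g^2/a^2\le h$. Thus

$$\tfrac12\mathcal Q\le\ddot\Phi\le CL^2h\|\dot v\|^2\le\tfrac{\eta H}8\|\dot v\|^2.\tag{6}$$

This proves convexity and smoothness.

Taking $p=0$ shows $\Phi\ge0$. Equality holds when the slots are zero and every $x_j=2N\gamma/g$.

For fixed $x$, the gradient in the slot variables vanishes at zero. By convexity, $\Phi(v)\ge\Phi(x,0,0,0)$. If $x_N=0$, putting all weight on leaf $N$ gives $\Phi(x,0,0,0)\ge N\gamma-\rho/(8h)\ge N\gamma/2$. ∎

## Appendix B. Proof of Lemma 3.6

By symmetry, assume that all kicks are positive. A subscript $k$ denotes the value after $k$ steps. We write $x_j(k)$ and $p_j(k)$ for coordinates.

If $|u_i|\le1/8$, then $(u_i,z_i)$ does not affect $\mathcal M$ or its gradient, and it decays linearly. The same is true of $\chi_i$ if $|\chi_i|\le1/8$. Since $(1-h)^K\le(1-\lambda)^K\le e^{-L}$, this proves (b) for the slots that are not kicked. Steps 1 and 2 prove (b) for the others.

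### Step 1. The amplitude grows slowly

Lemma A.1 gives $|\partial_a\mathcal M|\le CLZa$. Also $|\partial_{\chi_i}a|\le C\rho/a$. Hence

$$|\partial_{\chi_i}\mathcal M|\le CL^{-4}/K\le\lambda/100,$$

and this derivative vanishes for $|\chi_i|\le1/8$. So each gradient step multiplies a clock by a factor in $[1-2\lambda,1]$.

A clock of age at most $1/(4\lambda)$ is therefore at least $1/2$. It follows that $k/(4L)\le m_\chi\le k$ after $k\le K$ steps. One step changes $m_\chi$ by at most $1+CK\lambda\le CL$. Consequently,

$$\rho\Big(\frac1h+\frac k{8L}\Big)\le a_k^2\le\rho\Big(\frac1h+k\Big),\qquad|a_{k+1}-a_k|\le\frac{CL\rho}{a_k}\le\frac{a_k}2.\tag{7}$$

In particular, $a_l^2\le8La_k^2$ for $l\le k$, and $a_l^2\ge a_k^2/(16L)$ for $l\ge k/2$.

### Step 2. Recent slots evolve by a contraction

Let $w=\lceil3/h\rceil$. A *window* $S$ lists the drivers and memories of $w$ slots, indexed by age $0,\dots,w-1$. Given $(x,a)$, define a map $\mathcal S_{x,a}$ on windows as follows:

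1. Take a unit gradient step of $\Phi$ in $S$, with all other drivers zero.
2. Discard the oldest entry and increase every age by one.
3. Insert $(u,z)=(1,0)$ at age $0$.

By (6), $\Phi$ is $(\mu h/2)$-strongly convex and $1$-smooth in $S$. So $\mathcal S_{x_k,a_k}$ is a contraction with factor $1-\mu h/2$.

For a window we have $m_u\le hw<4$, so $\phi(m_u)=1$. By (3),

$$|\partial_{u_i}\mathcal M|\le ChL\cdot Za^2\le ChL^{-4},$$

and this derivative vanishes unless $|u_i|\ge1/e$. A gradient step thus multiplies each driver by $1-h(1+O(L^{-4}))$. A driver of age $t\le w$ satisfies

$$-\ln u=th+O(L^{-3}).\tag{8}$$

In particular, it is below $1/8$ when it leaves the window.

Let $S_k$ be the window of the most recently kicked slots, padded with zeros. By induction on $k$, $S_{k+1}=\mathcal S_{x_k,a_k}(S_k)$.

As long as $\|z_i\|\le Za$, we have $\tilde z_i=az_i$, and the memory update is

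$$z_{i,B}\leftarrow(1-\mu h)z_{i,B}-ha\sqrt{\ell_B}\sum_\beta P_{B_\beta}b_\beta(u_i).\tag{9}$$

The last term, as a vector over $B$, has norm at most $ChLa$. By induction on the age, each memory in $S_k$ has norm at most $CL\max_{l\le k}a_l\le Za_k$. So (9) always applies, and $\|S_k\|\le C/\sqrt h$.

### Step 3. The equilibrium response is antisymmetric

Fix $k$ and write $a=a_k$. Let $\bar S_k$ be the fixed point of $\mathcal S_{x_k,a}$, with associated vectors $\bar e$ and $\bar P$.

Its entry of age $0$ is $(1,0)$, and each later entry is a gradient step applied to the preceding one. The same induction on the age shows that (8) and (9) apply, with constant $a$ and $\bar P$. It also gives $\|\bar S_k\|\le C/\sqrt h$. The memory of age $t$ is therefore

$$z_B^{(t)}=-a\sqrt{\ell_B}\sum_\beta\bar P_{B_\beta}\zeta_\beta(t),\qquad\zeta_\beta(t)=h\sum_{l<t}(1-\mu h)^{t-1-l}b_\beta(u^{(l)}).$$

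By (8) and $h,\mu\le L^{-3}$, comparison with a Riemann sum gives $\zeta_\beta(t)=\psi_\beta(th)+O(L^{-3})$. Substituting in the definition of $e$ yields $\bar e=-a^2\Gamma\bar P$, where

$$(\Gamma P)_{B_\alpha}=\ell_B\sum_\beta\kappa_{\alpha\beta}P_{B_\beta},\qquad\kappa_{\alpha\beta}=h\sum_{t<w}b_\alpha(u^{(t)})\zeta_\beta(t).$$

A second Riemann sum gives $\kappa_{\alpha\beta}=\int\psi_\alpha'\psi_\beta+O(L^{-3})$. That is,

$$\kappa=\begin{pmatrix}0&-1\\1&0\end{pmatrix}+O(L^{-3}).\tag{10}$$

In particular, $\|\Gamma\|\le2L$.

### Step 4. The run tracks the equilibrium

We claim that for every $k$ there is a matrix $\Gamma$ of this form, satisfying (10), such that

$$\|e_k+a_k^2\Gamma P_k\|\le CL^{17}\rho/h.\tag{11}$$

If $k<L^5/h$, then $a_k^2\le2L^5\rho/h$, and (11) follows from $\|e_k\|\le L^6a_k^2$. So assume $k\ge L^5/h$.

We first bound how fast the fixed point moves. We have $\nabla_S\mathcal M=(D_Se)^\top P$. Lemma A.1, together with polarization of its last bound, gives

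$$\|D_Se\|\le C\sqrt{Lh}\,a,\qquad\|\partial_aD_Se\|\le C\sqrt{Lh}.$$

Hold $S$ fixed and move $(x,a)$ affinely. By (4), $\|\dot P\|\le\frac{4L}{a^2}(g\|\dot x\|+C\sqrt LZa|\dot a|)$. Hence

$$\Big\|\frac d{dt}\nabla_S\mathcal M\Big\|\le C\sqrt h\Big(\frac{L^{3/2}g\|\dot x\|}a+L^7|\dot a|\Big).$$

Since $x_{l+1}=x_l+gp_l$, we have $\|x_{l+1}-x_l\|\le g$. With (7) and $g^2\le\rho$, the maps at times $l$ and $l+1$ differ uniformly by at most $CL^8\sqrt h\,\rho/a_l$. Dividing by the contraction gap $\mu h/2$ gives

$$\|\bar S_{l+1}-\bar S_l\|\le\frac{CL^{11}\rho}{\sqrt h\,a_l}.$$

The distances $d_l=\|S_l-\bar S_l\|$ satisfy $d_{l+1}\le(1-\mu h/2)d_l+\|\bar S_{l+1}-\bar S_l\|$. Iterate from $l=\lceil k/2\rceil$, using $a_l\ge a_k/(4\sqrt L)$, to obtain

$$d_k\le\frac C{\sqrt h}e^{-\mu hk/8}+\frac{CL^{29/2}\rho}{h^{3/2}a_k}.$$

Here $e^{-\mu hk/8}\le e^{-L^2/8}\le\rho$, because $K\le2^L$. It follows that

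$$\|e_k-\bar e\|\le C\sqrt{Lh}\,a_kd_k\le CL^{15}\rho/h.$$

Projections are nonexpansive, so $a_k^2\|P_k-\bar P\|\le4L\|e_k-\bar e\|$. Together with $\bar e=-a_k^2\Gamma\bar P$ and $\|\Gamma\|\le2L$, this proves (11).

### Step 5. A piece is active only after its predecessor has moved

Fix a step and drop its index. We claim that for $j\ge2$,

$$p_j\le\frac2{a^2}\Big(gx_{j-1}-gx_j-\frac\gamma2\Big)_+.\tag{12}$$

Let $B$ be the smallest node containing $j-1$ and $j$, and let $\ell$ be its height. Then $j-1$ is the last leaf of $B_1$, and $j$ is the first leaf of $B_2$. Put $E_j=\sum_{A\ni j}e_A$. In $E_j-E_{j-1}$, only nodes strictly inside $B$ remain, and there are at most $2L$ of them.

First suppose that $e=-a^2\Gamma P$ and that (10) has no error term. A left child $A$ then has $e_A=a^2\ell'P_{A'}$, where $A'$ is its sibling and $\ell'$ is the height of its parent. A right child has $e_A=-a^2\ell'P_{A'}$. The contributions to $E_j-E_{j-1}$ are as follows.

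- The nodes $B_1$ and $B_2$ contribute $-a^2\ell P_B$.
- The nodes strictly inside $B_2$ that contain $j$ are left children, and their siblings partition $B_2\setminus\{j\}$. They contribute at most $a^2(\ell-1)P_{B_2}$.
- The nodes strictly inside $B_1$ that contain $j-1$ are right children. In the same way, they contribute at most $a^2(\ell-1)P_{B_1}$.

The total is at most $-a^2P_B$. The error in (10) adds at most $2L\cdot L\cdot CL^{-3}a^2P_B\le a^2P_B/4$. The error in (11) adds at most $\sqrt{2L}\cdot CL^{17}\rho/h\le\gamma/2$. Thus

$$E_j-E_{j-1}\le-\tfrac34a^2P_B+\gamma/2.$$

Now suppose $p_j>0$. Moving weight from $j$ to $j-1$ cannot increase the expression maximized in $\mathcal M$. So its partial derivative in $p_j$ is at least its partial derivative in $p_{j-1}$. The quadratic term contributes at most $\tau LP_B=a^2P_B/4$ to their difference. Therefore

$$0\le-\gamma+g(x_{j-1}-x_j)-\tfrac34a^2P_B+\tfrac\gamma2+\tfrac14a^2P_B.$$

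Since $P_B\ge p_j$, this proves (12).

### Step 6. At most $L$ new coordinates move

For $j>J$ we have $x_j(k)=g\sum_{l<k}p_j(l)\ge0$. We show by induction on $i\ge1$ that

$$x_{J+i}(k)\le2^{1-i}gk\qquad\text{for all }k\le K.$$

The case $i=1$ is immediate. If the bound holds for $i$, then (12) and (7) give

$$p_{J+i+1}(k)\le\frac{2^{2-i}g^2k}{a_k^2}\le2^{2-i}\,\frac{8Lg^2}\rho=2^{-i},$$

which proves it for $i+1$.

For $i\ge L$ we get $gx_{J+i}(k)\le2g^2\le\gamma/2$, since $K\le2^L$. Then (12) gives $p_{J+i+1}=0$ at every step. This proves (a). ∎

## Appendix C. Proofs of Theorems 3.1–3.4

It suffices to give a separate instance for each term, since the largest term is a constant fraction of the sum.

### C.1 Two Elementary Instances

**The statistical term.** Take $f_\pm(x;\xi)=\frac\theta2(x\mp D)^2+\xi x$, with $\xi\sim\mathcal N(0,\sigma^2)$ and $\theta=\min\{H,\sigma/(2D\sqrt{MKR})\}$. The two laws of all $MKR$ observed gradients have Kullback–Leibler divergence at most $2MKR\theta^2D^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So on one of the two instances, the output is at distance at least $D$ from the minimizer with probability at least $1/4$. The expected error is at least

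$$\theta D^2/8\ge c\min\{HD^2,\sigma D/\sqrt{MKR}\}.\tag{13}$$

**A noiseless chain.** In this paragraph only, let $H'=\min\{H,1/(\eta K)\}$, $N=R+1$, $\gamma=H'D^2/(8N^3)$ and $g^2=\gamma H'/2$. Define

$$F(x)=\max_{p\in\Delta}\Big\{\sum_jp_j\big((2N-j)\gamma-gx_j\big)-\frac\gamma4\|p\|^2\Big\}.$$

This function is convex and $H'$-smooth. Its minimum is $0$, attained at the point $x_j=2N\gamma/g$, whose norm is $D$.

If $j\ge2$ and $p_j>0$, optimality gives $g(x_{j-1}-x_j)>\gamma/2$. Suppose a round starts with $x_j=0$ for $j>J$. Then $gx_{J+1}\le\eta Kg^2\le\gamma/2$ throughout the round, so no coordinate after $J+1$ moves. A zero-respecting server therefore outputs a point with $x_N=0$, and its error is at least

$$N\gamma/2\ge H'D^2/(64R^2).\tag{14}$$

For $\eta\le1/H$ this gives the term $HD^2/(KR^2)$. If $\eta HK<L^4$, it also gives $cHD^2/(L^4R^2)$. The instance satisfies both assumptions. So in Theorems 3.1 and 3.3 we may assume $\eta HK\ge L^4$.

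### C.2 Proof of Theorem 3.1

If $M<16G$, then (13) and (14) already imply the claim. Assume $M\ge16G$. Take $n=(MKR)^2$ slots, and set

$$\sigma_0=\min\Big\{\frac\sigma{\sqrt2},\frac{gHDK}{2L^{11}N^{3/2}}\Big\},\qquad\gamma=\frac{gD}{2\eta\sigma_0N^{3/2}}.$$

Then (1) holds. With $v=\mathbf x/(\eta\sigma_0)$, define

$$f(\mathbf x;\xi)=\eta\sigma_0^2\big(\Phi(v)-\langle\xi,v\rangle\big).$$

By Lemma 3.5, these losses are convex and $H$-smooth, and $F$ has a minimizer of norm $D$. The noise is additive, with mean zero and norm $\sqrt2\sigma_0\le\sigma$. In the variable $v$, SGD is exactly (2).

With probability at least $1/2$, all $MKR$ kicks hit distinct slots. On this event we show by induction on $r$ that every run in round $r$ is clean and starts with $x_j=0$ for $j>(r-1)L$.

The statement about $x$ follows from Lemma 3.6(a), since the server is zero-respecting. For the same reason, slots that have never been kicked are zero.

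Consider a slot kicked in an earlier round. Only one client kicked it, so its driver and clock have magnitude at most $1/M$ in that round's average. In each later average they have magnitude at most $e^{-L}/8$. In the broadcast, their magnitudes are therefore at most

$$G\big(1/M+Re^{-L}/8\big)\le1/8.$$

This completes the induction.

Since $N>RL$, the output has $x_N=0$ on this event. Its expected error is at least

$$\frac12\cdot\eta\sigma_0^2\,\frac{N\gamma}2=\frac{\sigma_0gD}{8\sqrt N}\ge c\min\Big\{\frac{\sigma D}{L^6\sqrt{KR}},\frac{HD^2}{L^{24}R^2}\Big\}.\qquad∎$$

### C.3 Proof of Theorem 3.2

Suppose $\eta HK\ge L^4$, and use the losses of Section C.2 with $n$ to be chosen. Consider a run started with all slots zero.

If the kicks hit distinct slots, then by symmetry the final $x$ is a deterministic function $x^+$ of the initial $x$. A collision has probability at most $K^2/n$, and $x$ always moves by at most $gK$.

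The slot part of the final iterate is supported on at most $K$ slots. Its norm is at most $\sqrt2K$, because zero slots minimize $\Phi$ for each $x$, so a gradient step cannot increase this norm. Its law is invariant under permutations of the slots. Hence its mean has norm at most $\sqrt2K\sqrt{K/n}$.

For large $n$, the rescaled vector $(x^+,0,0,0)$ is therefore a reply of precision $\nu$, uniformly in the initial $x$.

Let $d_0$ be the dimension of this instance, and put $d=d_0+R+1$. We use the losses $f(O^\top\mathbf x;\xi)$, and choose the orthonormal columns of $O\in\mathbb R^{d\times d_0}$ as the server runs. After seeing $\mathbf y^{(r)}$, choose the columns for $x_{(r-1)L+1},\dots,x_{rL}$ orthogonal to all broadcasts so far. Give the reply described above, leaving the component of $\mathbf y^{(r)}$ orthogonal to the range of $O$ unchanged. By Lemma 3.6(a), this reply involves only columns that have already been chosen.

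At the end, choose all remaining columns orthogonal to the broadcasts and to $\hat{\mathbf x}$. All replies are valid for the resulting instance, and the output has $x_N=0$. The error bound follows as in Section C.2.

The same rotation argument applies to the noiseless chain, with exact replies and one new column per round. This gives (14), which covers the first term and the case $\eta HK<L^4$. ∎

### C.4 Proof of Theorem 3.3

Take $n=(MKR)^2$ and

$$\gamma=\frac1{\eta H}\max\Big\{\frac{L^{11}}K,\frac{128}N\Big\},\qquad\sigma_0=\frac{gD}{2\eta\gamma N^{3/2}},\qquad\omega=\frac{N\gamma}8.$$

Let $\Lambda(t)$ equal $0$ for $t\le0$, equal $t^2/(2\omega)$ on $[0,\omega]$, and equal $t-\omega/2$ for $t\ge\omega$. With $v=\mathbf x/(\eta\sigma_0)$, define

$$q_\xi(v)=\Phi(v)+\Lambda(\omega-\langle\xi,v\rangle)-\frac\omega2,\qquad f(\mathbf x;\xi)=\eta\sigma_0^2\,\Lambda(q_\xi(v)).$$

These losses are convex and nonnegative. They all vanish at the minimizer from Lemma 3.5, which has norm $D$ after rescaling.

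The function $q_\xi$ has smoothness at most $\eta H/8+2/\omega\le\eta H/4$, and $q_\xi\ge-\omega/2$. Hence $\|\nabla q_\xi\|^2\le\frac34\eta H\omega$ wherever $q_\xi\le\omega$. So $\Lambda\circ q_\xi$ is $\eta H$-smooth, and Assumption 2 holds.

If $x_N=0$ and the kicked slot is zero, then $q_\xi=\Phi\ge4\omega$ and $\nabla(\Lambda\circ q_\xi)=\nabla\Phi-\xi$. When all kicks hit distinct slots, the trajectory thus follows (2), and the induction of Section C.2 applies.

Whenever $x_N=0$, we have $\Lambda(q_\xi)\ge3\omega$ for every $\xi$. The expected error is therefore at least

$$\frac32\eta\sigma_0^2\omega=\frac{3g^2D^2}{64\eta\gamma N^2}\ge c\min\Big\{\frac{HD^2}{L^{24}R^2},\frac{HD^2}{L^{12}KR}\Big\}.\qquad∎$$

### C.5 Proof of Theorem 3.4

The statistical term is (13). The other two terms are each at most $HD^2/R$, so an error of order $HD^2/R$ finishes the proof whenever it appears.

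Let $q(\theta)=1-(1-\eta\theta)^K$. On the noiseless loss $\frac\theta2(x-D)^2$, the final error is $\frac\theta2D^2(1-\eta_sq(\theta))^{2R}$. Taking $\theta=H$, we may assume $0<\eta_sq(H)<2$. Also, any $\theta\le H$ with $|\eta_sq(\theta)|\le1/(2R)$ gives error at least $\theta D^2/8$.

**Large client steps.** Suppose $\eta H\ge3$. Since $q(H)>0$, $K$ is odd. For $\theta\le H$,

$$|q(\theta)|\le\eta\theta\sum_{k<K}(\eta H-1)^k\le2\eta\theta(\eta H-1)^{K-1}\le3\theta q(H)/H.$$

Choosing $\theta=H/(12R)$ gives error $cHD^2/R$.

**Reduction to bounded server steps.** In the remaining case, replace $H$ by $H/3$, so that $\eta\le1/H$. As before, we may assume $\eta_sq(H)<2$. Put $T=\eta K$. Then $q(\theta)\le\min\{1,\theta T\}$ and $q(H)\ge\frac12\min\{1,HT\}$, so $\eta_sT\le4\max\{T,1/H\}$. The choice $\theta=\min\{H,1/(2\eta_sTR)\}$ gives error at least

$$cD^2\min\{H,1/T\}/R.\tag{15}$$

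This proves the term $HD^2/(KR)$, and it finishes the case $HT\le1$. If $\eta_sR\le1/2$, take $\theta=H$. It remains to treat $HT>1$ and $1/(2R)<\eta_s\le4$.

**The bias.** As in Woodworth et al. (2020) and Glasgow et al. (2022), we use a piecewise quadratic. Take

$$f(x;\xi)=\frac\theta2x^2+\frac\theta4x|x|+\xi x,\qquad\theta=\frac1{4T},\qquad\xi\sim\mathcal N(0,\sigma^2).$$

It is convex and $\frac32\theta$-smooth, and $F(x)\ge\theta x^2/4$.

Within a round, let $x_k$ and $x'_k$ be the SGD and noiseless iterates from the same point. Gradient steps are nonexpansive, so $\mathbb E(x_k-x_k')^2\le\eta^2\sigma^2k$. Thus $x_k$ differs from $x_k'-\eta\sum_{l<k}\xi_l$ by at most $\frac32\theta T\eta\sigma\sqrt k$ in mean absolute value. Hence

$$\mathbb E|x_k|\ge\big(\sqrt{2/\pi}-3/8\big)\eta\sigma\sqrt k.$$

Now $\mathbb Ex_{k+1}=(1-\eta\theta)\mathbb Ex_k-\frac{\eta\theta}2\mathbb E|x_k|$, and $\eta\theta=1/(4K)$. For $K\ge2$, this yields

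$$\mathbb Ey^{(r+1)}\le(1-\eta_sq(\theta))\,\mathbb Ey^{(r)}-c\,\eta_s\eta\sigma\sqrt K.$$

Since $1-\eta_sq(\theta)\ge1-\eta_s/4\ge0$ and $\eta_sR>1/2$, we get $\mathbb Ey^{(R+1)}\le-c\eta\sigma\sqrt K$. The error is therefore at least $c\eta\sigma^2$. The larger of this and (15) is at least $c\sigma D/\sqrt{KR}$. ∎

## Appendix D. Proof of Theorem 4.1

**(a)** Let $\mathbf x_k$ be one client's iterates in a round started at $\mathbf y$. For $\eta\le1/H$ and any $\mathbf u$ determined before the next sample, smoothness and convexity give

$$\mathbb E[F(\mathbf x_{k+1})-F(\mathbf u)]\le\frac{\mathbb E\|\mathbf x_k-\mathbf u\|^2-\mathbb E\|\mathbf x_{k+1}-\mathbf u\|^2}{2\eta}+\eta\sigma^2.\tag{16}$$

We pass to the last iterate as in Shamir and Zhang (2013). Let $A_m$ be the average of $\mathbb EF(\mathbf x_k)$ over the last $m$ iterates. For $m<K$, summing (16) with $\mathbf u=\mathbf x_{K-m}$ gives $A_m\le\mathbb EF(\mathbf x_{K-m})+\eta\sigma^2$. Hence $A_m\le A_{m+1}+\eta\sigma^2/(m+1)$, and so $A_1\le A_K+\eta\sigma^2\ln K$.

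Sum (16) over the whole round and apply Jensen's inequality to the client average. For any $\mathbf u$ determined before round $r$,

$$\mathbb E[F(\mathbf x^{(r)})-F(\mathbf u)]\le\frac{\mathbb E\|\mathbf y^{(r)}-\mathbf u\|^2-\mathbb E\|\mathbf x^{(r)}-\mathbf u\|^2}{2\eta K}+\delta,\qquad\delta=\eta\sigma^2\ln(eK).$$

The rest is the argument of Beck and Teboulle (2009). Put $\theta_r=2/(r+1)$, $\mathbf z^{(0)}=0$ and $\mathbf z^{(r)}=\mathbf x^{(r-1)}+(\mathbf x^{(r)}-\mathbf x^{(r-1)})/\theta_r$. Then $\mathbf y^{(r)}=(1-\theta_r)\mathbf x^{(r-1)}+\theta_r\mathbf z^{(r-1)}$.

Take $\mathbf u=(1-\theta_r)\mathbf x^{(r-1)}+\theta_r\mathbf x^\star$. With $\varepsilon_r=\mathbb EF(\mathbf x^{(r)})-F^\star$ and $V_r=\mathbb E\|\mathbf z^{(r)}-\mathbf x^\star\|^2$, we obtain

$$\frac{\varepsilon_r}{\theta_r^2}\le\frac{(1-\theta_r)\varepsilon_{r-1}}{\theta_r^2}+\frac{V_{r-1}-V_r}{2\eta K}+\frac\delta{\theta_r^2}.$$

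Since $\theta_1=1$ and $(1-\theta_r)/\theta_r^2\le1/\theta_{r-1}^2$, summing gives the first bound. For the second, take $\eta=\min\{1/H,\ D/(\sigma\sqrt{KR^3\ln(eK)})\}$.

**(b)** We use the following result of Lan (2012). Given $R$ unbiased gradient estimates of variance at most $s^2$, the method AC-SA has expected error $O(HD^2/R^2+sD/\sqrt R)$. Its queries and its output are fixed linear combinations of the estimates.

Tune AC-SA for $s^2=\sigma^2/(MK)$, and let the server feed it the vectors $(\mathbf y^{(r)}-\mathbf x^{(r)})/(\eta K)$. If $\eta HK\le1/2$, a client moves at most $2\eta\sum_k\|\nabla f(\mathbf y^{(r)};\xi_k)\|$ during the round. So the vector fed to AC-SA differs from the minibatch gradient at $\mathbf y^{(r)}$, on the same samples, by at most

$$2\eta HK\big(H\|\mathbf y^{(r)}-\mathbf x^\star\|+\sigma\big)$$

in conditional root mean square.

Minibatch gradients are $H$-Lipschitz. By induction over the rounds, the output $\hat{\mathbf x}$ is within $C'\eta$, in root mean square, of the output $\hat{\mathbf x}'$ of minibatch AC-SA. Here $C'$ depends only on $H,D,\sigma,M,K,R$. Finally, smoothness gives

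$$F(\hat{\mathbf x})-F^\star\le2\big(F(\hat{\mathbf x}')-F^\star\big)+H\|\hat{\mathbf x}-\hat{\mathbf x}'\|^2,$$

and the claim follows for sufficiently small $\eta$. ∎
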